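# WORST-CASE ANALYSIS OF FIXED AND EVOLVING PARTITIONS FOR THE MSPIN ALGORITHM ON SYMMETRIC SEMILINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative Schwarz preconditioned inexact Newton (MSPIN) algorithm requires a partition of the unknowns, which may change during the iteration. This paper determines, up to an absolute constant, the best worst-case performance of any rule for choosing the partitions. The systems considered consist of a symmetric M-matrix and a monotone componentwise nonlinearity, and MSPIN is run with exact solves, the exact Jacobian, and a line search on the energy. Every family of admissible partitions has a condition number $\kappa$, given by a semidefinite program. For a suitable nonlinearity, every sequence of partitions needs more than $\kappa/12$ outer iterations to halve the energy error. A random rule that never inspects the iterates halves it, in expectation, within $\lceil3\kappa\rceil$ iterations for all nonlinearities. Boundedness of $\kappa$ remains necessary for convex nonlinearities. For the finite difference Laplacian, the worst-case count is determined in terms of the subsystem size, and evolving partitions can beat every fixed partition by an unbounded factor.

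**Key words.** nonlinear preconditioning, multiplicative Schwarz, adaptive partitioning, global convergence, lower bounds

**AMS subject classifications.** 65H10, 65N22, 65N55, 65Y20

## 1. Introduction

A few strongly nonlinear components can hold up Newton's method on a large system. Nonlinear elimination [11] and Schwarz preconditioning [5, 7] treat such components through smaller nonlinear solves. In the MSPIN algorithm of Liu and Keyes [12], the unknowns are divided into blocks, the block equations are solved in turn, and Newton's method is applied to the resulting correction.

Liu and Keyes [13] proved local convergence of MSPIN, following An's analysis [1] of the additive method. They also singled out the choice of the partition as an open matter. The subsystems should capture the troublesome components while staying small, the best choice may change as the iteration proceeds, and no theory was available to guide it. In practice the choice is made by heuristics, such as thresholds on the residual; see [10] for a recent instance.

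We study this question for systems
$$F(x)=Ax+\beta(x)=0,\qquad \beta(x)=[\beta_1(x_1),\dots,\beta_n(x_n)]^T. \tag{1.1}$$
Here $A$ is a Stieltjes matrix, that is, symmetric positive definite with nonpositive off-diagonal entries. Each $\beta_j$ is nondecreasing, and it is constant unless $j$ belongs to a given set $Z$. No bound on $\beta_j'$ is imposed.

Let $\mathcal P$ be any family of partitions, for example all those whose subsystems are affordable. Let $D_P$ be the block diagonal part of $A$ for $P\in\mathcal P$. Define $\kappa=\kappa(\mathcal P)$ by
$$\frac1{\kappa}=\min_{f\ne0,\ \operatorname{supp}f\subset Z}\ \max_{P\in\mathcal P}\ \frac{\langle f,D_P^{-1}f\rangle}{\langle f,A^{-1}f\rangle}. \tag{1.2}$$

We analyze MSPIN with exact solves, the exact Jacobian, and an energy line search (Algorithm 2.1), and count the outer iterations needed to halve the energy error. The results are as follows.

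1. The optimal worst-case count lies between $\kappa/12$ and $\lceil3\kappa\rceil$ (Theorem 3.3). The lower bound holds even for rules that know $\beta$ and the solution. The upper bound is attained in expectation by sampling partitions from a fixed distribution.
2. For convex $\beta_j$ and a supersolution as initial guess, the method takes full Newton steps. The worst-case count is still at least $(\log\kappa-2)/7$, and cycling through a family of $q$ partitions needs at most $q\lceil\sqrt\kappa\,\rceil$ iterations (Theorems 4.2 and 4.3).
3. For the finite difference Laplacian in $d$ dimensions and any $Z$, a family of $2^d$ staggered cube partitions is optimal for a given subsystem size, up to a factor depending on $d$ (Theorem 5.2). Fixed partitions can be worse by a factor of order $n^{1/d}$ (Theorem 5.4).

The closest earlier results concern a given decomposition. Brenner [3] proved monotone convergence of Jacobi-preconditioned Newton iterations for M-matrices with concave diagonal nonlinearities, and block versions are presented in [14]. McCoid and Gander [16] showed that undamped Schwarz-preconditioned Newton iterations can cycle. Tai and Xu [21] analyzed subspace correction for convex problems, and Park [19] obtained Schwarz rates independent of the nonlinearity. Our upper bound for a single partition in section 3 is an argument of their type.

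For linear systems, greedy and random subspace selection are analyzed in [8, 9], where quantities like (1.2) appear in upper bounds. A benefit of random repartitioning for block diagonal preconditioners is shown in [17]. We know of no earlier lower bound for nonlinearly preconditioned Newton iterations that covers all partition rules, and no necessary and sufficient condition for robustness with respect to the nonlinearity.

Section 2 describes the algorithm. Section 3 proves the matching bounds, and section 4 treats convex nonlinearities. Section 5 concerns the size of the subsystems. Conclusions are drawn in section 6, and a field-split example is given in Appendix A.

## 2. MSPIN

Inequalities between vectors or matrices and products of vectors are entrywise, while $\preceq$ denotes the semidefinite order. We write $\|u\|_X^2=\langle Xu,u\rangle$, and $\mathbf 1$ is the vector of ones. Standard facts on M-matrices and Perron–Frobenius theory can be found in [2].

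*Assumption 2.1.* The matrix $A$ is a Stieltjes matrix, and $Z\subset\{1,\dots,n\}$ is nonempty, with complement $Y$. Each $\beta_j\in C^1(\mathbb R)$ is nondecreasing, and $\beta_j$ is constant for $j\in Y$.

This assumption holds throughout, except that Theorem 3.4 allows more general $A$. The function $F$ is the gradient of the strongly convex energy
$$E(x)=\tfrac12\|x\|_A^2+h(x),\qquad h(x)=\sum_jh_j(x_j),\qquad h_j(t)=\int_0^t\beta_j .$$
It therefore has a unique root $x^*$. The *energy error* is $\mathcal E(x)=E(x)-E(x^*)\ge\frac12\|x-x^*\|_A^2$.

We call $x$ *consistent* if $F_j(x)=0$ for $j\in Y$. Let $\Pi x$ be the consistent vector that agrees with $x$ on $Z$. It is obtained by a linear solve, and $E(\Pi x)\le E(x)$.

### 2.1. Some properties

A partition $P$ is an ordered list of disjoint blocks covering $\{1,\dots,n\}$. Let $D=D_P$ and $M=M_P$ be the block diagonal and block lower triangular parts of $A$, so that $M+M^T=A+D$. Solving the block equations in order, starting from $x$, gives the *sweep* $y=G_P(x)$. It is characterized by
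$$M(x-y)=Ax+\beta(y). \tag{2.1}$$
The preconditioned function of [12, 13] is $\mathcal F_P(x)=x-G_P(x)$.

**LEMMA 2.2.** *With $y=G_P(x)$, we have $x-\mathcal F_P'(x)^{-1}\mathcal F_P(x)=y-F'(y)^{-1}F(y)$.*

*Proof.* Let $V=\operatorname{diag}(\beta_j'(y_j))$. Differentiating (2.1) gives $\mathcal F_P'(x)=(M+V)^{-1}(A+V)$. The left side therefore equals $y-(A+V)^{-1}(M-A)(x-y)$. By (2.1), $(M-A)(x-y)=F(y)$. $\square$

For a positive definite matrix $X$, let
$$\tilde X=X_{ZZ}-X_{ZY}X_{YY}^{-1}X_{YZ}=\big((X^{-1})_{ZZ}\big)^{-1}$$
be its Schur complement on $Z$. Then $\|v\|_{\tilde X}$ is the least $X$-norm of an extension of $v\in\mathbb R^Z$.

**LEMMA 2.3.** *For every partition, the following hold.*

(i) *$\tilde A$ and $\tilde D$ are Stieltjes matrices, $\tilde A\le\tilde D$, and $0\le\tilde D^{-1}\le\tilde A^{-1}$.*

(ii) *$A\preceq2D$, and $\|Ms\|_{D^{-1}}\le2\|s\|_D$ for all $s$.*

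*Proof.* Part (i) follows from $A\le D$, $0\le-D_{ZY}\le-A_{ZY}$, and $0\le D_{YY}^{-1}\le A_{YY}^{-1}$.

For (ii), put $C=D-A\ge0$. Then
$$|\langle Cu,u\rangle|\le\langle C|u|,|u|\rangle\le\langle D|u|,|u|\rangle\le\langle Du,u\rangle,$$
so $-D\preceq C\preceq D$. Since $0\le D-M\le C$, we also get $|\langle(D-M)s,z\rangle|\le\langle C|s|,|z|\rangle\le\|s\|_D\|z\|_D$. $\square$

### 2.2. The MSPIN algorithm

**Algorithm 2.1. MSPIN with evolving partitions.**

Specify a consistent $x^{(0)}$ and a finite set $\mathcal T\subset[0,1]$ of step lengths that contains $0$ and $1$. For $k=0,1,\dots$:

1. Choose $P_k\in\mathcal P$ and compute $y^{(k)}=G_{P_k}(x^{(k)})$.
2. Compute $d^{(k)}=F'(y^{(k)})^{-1}F(y^{(k)})$.
3. Take the largest $t\in\mathcal T$ with $E(\Pi(y^{(k)}-td^{(k)}))\le E(y^{(k)})$.
4. Set $x^{(k+1)}=\Pi(y^{(k)}-td^{(k)})$.

The value $t=0$ always passes the test. For $t=1$, the vector $y^{(k)}-d^{(k)}$ is already consistent, and by Lemma 2.2 it is the Newton iterate for $\mathcal F_{P_k}$. Algorithm 2.1 differs from the version in [13], which uses an approximate Jacobian, inexact linear solves, and backtracking on $\|\mathcal F_P\|$.

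Define the *halving count* $k(\mathcal P)$ as follows. For given $\beta$ and $x^{(0)}$, take the least $k$ for which some choice of $P_0,\dots,P_{k-1}\in\mathcal P$ gives $\mathcal E(x^{(k)})\le\frac12\mathcal E(x^{(0)})$. Then take the supremum over all $\beta$ satisfying Assumption 2.1 and all consistent $x^{(0)}$. The partitions are thus chosen with full knowledge of the problem.

## 3. Global convergence

For a probability distribution $\pi$ on $\mathcal P$, put $H_\pi=\sum_P\pi_P\tilde D_P^{-1}$. Let $\lambda(\pi)>0$ be the largest $\lambda$ with $H_\pi\succeq\lambda\tilde A^{-1}$. By Lemma 2.3,
$$I-\tilde AH_\pi=\sum_P\pi_P(\tilde D_P-\tilde A)\tilde D_P^{-1}\ge0. \tag{3.1}$$
The eigenvalues of this matrix are real, and its Perron root is $1-\lambda(\pi)$.

The first lemma shows that a single vector $f$ is difficult for all partitions at once, and that $\kappa$ is given by a semidefinite program.

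**LEMMA 3.1.** *We have $\max_\pi\lambda(\pi)=1/\kappa$, and the minimum in (1.2) is attained at some $f\ge0$.*

*Proof.* An average is at most a maximum, so $\lambda(\pi)\le1/\kappa$.

For the converse, let $g=\tilde A^{-1}\mathbf 1>0$ and $\delta>0$. Let $\lambda_\delta(\pi)\le\lambda(\pi)$ be the least eigenvalue of the symmetric pencil $(H_\pi-\delta gg^T,\tilde A^{-1})$. The perturbation adds the positive matrix $\delta\mathbf 1g^T$ to (3.1). By Perron's theorem, $\lambda_\delta(\pi)$ is simple, hence differentiable in $\pi$, and it has a positive eigenvector.

Let $\pi$ maximize $\lambda_\delta$, and normalize the eigenvector $f_\delta$ by $\langle f_\delta,\tilde A^{-1}f_\delta\rangle=1$. The derivative of $\lambda_\delta$ toward the point mass at $P$ is $\langle f_\delta,(\tilde D_P^{-1}-H_\pi)f_\delta\rangle$, and it is nonpositive. Therefore
$$\langle f_\delta,\tilde D_P^{-1}f_\delta\rangle\le\max_{\pi'}\lambda(\pi')+\delta\langle g,f_\delta\rangle^2\qquad\text{for all }P\in\mathcal P.$$
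Any limit point of $f_\delta$ as $\delta\to0$ proves both assertions. $\square$

Linear Schwarz theory turns a bound on $\lambda(\pi)$ into a stable splitting of the error. An arbitrary monotone nonlinearity requires more: each piece must lie componentwise between zero and the error. The next lemma provides such a splitting with no loss in the constant.

**LEMMA 3.2.** *Let $\lambda=\lambda(\pi)$. There are vectors $\chi_P\in[0,1]^Z$ such that*
$$\sum_P\pi_P\chi_P=\lambda\mathbf 1,\qquad\sum_P\pi_P\|\chi_Pe\|_{\tilde D_P}^2\le\lambda\|e\|_{\tilde A}^2\quad\text{for all }e\in\mathbb R^Z. \tag{3.2}$$

*Proof.* Suppose first that $\tilde A$ is irreducible. Let $f\ge0$ be a Perron vector of (3.1), and put $p=\tilde A^{-1}f>0$ and $w_P=\tilde D_P^{-1}f$. Then $0\le w_P\le p$ and $\sum_P\pi_Pw_P=\lambda p$. Set $\chi_P=w_P/p$.

We use the classical ground state identity, valid for every symmetric $X$:
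$$\langle X(wu),wu\rangle=\sum_j(Xw)_jw_ju_j^2-\sum_{i<j}X_{ij}w_iw_j(u_i-u_j)^2. \tag{3.3}$$
Take $u=e/p$, $X=\tilde D_P$, and $w=w_P$. Since $0\le-(\tilde D_P)_{ij}\le-\tilde A_{ij}$ for $i\ne j$, and $w_{P,i}\le p_i$,
$$\|\chi_Pe\|_{\tilde D_P}^2\le\sum_jf_jw_{P,j}u_j^2-\sum_{i<j}\tilde A_{ij}\,p_iw_{P,j}(u_i-u_j)^2.$$
The right side is linear in $w_P$, so averaging replaces $w_P$ by $\lambda p$. By (3.3) with $X=\tilde A$ and $w=p$, the result is $\lambda\|e\|_{\tilde A}^2$.

If $\tilde A$ is reducible, then every $\tilde D_P$ decouples along the irreducible components of $\tilde A$, by Lemma 2.3(i). Apply the construction to each component, with its own value $\lambda_c\ge\lambda$, and multiply the resulting vectors by $\lambda/\lambda_c$. $\square$

We can now prove the main result.

**THEOREM 3.3.** *Let Assumption 2.1 hold, and let $\mathcal P$ be any nonempty family of partitions. Algorithm 2.1 has the following properties.*

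(i) *Draw $P_0,P_1,\dots$ independently from a distribution $\pi$ that maximizes $\lambda(\pi)$. Then, for every $\beta$ and every consistent $x^{(0)}$,*
$$\mathbb E\,\mathcal E(x^{(k)})\le\Big(1-\frac1{4\kappa}\Big)^k\mathcal E(x^{(0)}).$$
*The bound holds without the expectation if $P_k$ minimizes $E(G_P(x^{(k)}))$ over the support of $\pi$.*

(ii) *There are a smooth $\beta$ and a consistent $x^{(0)}$ such that $\mathcal E(x^{(k)})>\frac12\mathcal E(x^{(0)})$ for all $k\le\kappa/12$ and all sequences of partitions from $\mathcal P$.*

*In particular,*
$$\kappa/12<k(\mathcal P)\le\lceil3\kappa\rceil. \tag{3.4}$$

*Proof of* (i). After a translation, we may assume that $x^*=0$ and $\beta(0)=0$. Then $\beta_j=0$ on $Y$, and $\mathcal E=E$.

Let $x$ be consistent, $y=G_P(x)$, and $s=x-y$. Put $b=h(x)-h(y)-\langle\beta(y),s\rangle\ge0$. By (2.1),
$$E(x)-E(y)=\langle Ms,s\rangle-\tfrac12\|s\|_A^2+b=\tfrac12\|s\|_D^2+b.$$
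For any $z$, convexity gives $h(x)-h(x-z)\le b+\langle\beta(y),z\rangle$. Using (2.1) and Lemma 2.3(ii), we obtain
$$\langle Ax,z\rangle-\tfrac12\|z\|_D^2+h(x)-h(x-z)\le\langle Ms,z\rangle-\tfrac12\|z\|_D^2+b\le4\big(E(x)-E(y)\big). \tag{3.5}$$

Choose $z$ to be the extension of $\chi_Px_Z$ with least $D_P$-norm. We have $(Ax)_Y=0$ and $\|x_Z\|_{\tilde A}=\|x\|_A$. Also, $h_j((1-\chi)x_j)\le(1-\chi)h_j(x_j)$ for $\chi\in[0,1]$. By (3.2), the $\pi$-average of the left side of (3.5) is at least
$$\lambda\|x\|_A^2-\tfrac\lambda2\|x\|_A^2+\lambda h(x)=\lambda E(x),$$
where $\lambda=1/\kappa$ by Lemma 3.1. Thus $\sum_P\pi_PE(G_P(x))\le(1-\lambda/4)E(x)$. Since $E(x^{(k+1)})\le E(y^{(k)})$, both claims in (i) follow.

*Proof of* (ii). Let $f$ attain the minimum in (1.2), scaled so that $p=A^{-1}f$ has $\|p\|_A=1$. Take $x^{(0)}=p$ and $\beta_j=0$ on $Y$, and put $k_0=\lfloor\kappa/12\rfloor$.

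Consider first the model iteration $\bar x^{(k+1)}=\Pi G_{P_k}(\bar x^{(k)})$ with $\beta=0$ and $\bar x^{(0)}=p$. Each block solve, and also $\Pi$, has the form $I-Q$ with an $A$-orthogonal projection $Q$. For such a map,
$$\|(I-Q)x-p\|_A^2=\|(I-Q)(x-p)\|_A^2+\|Qp\|_A^2\le\|x-p\|_A^2+\|Qp\|_A^2.$$
Over one sweep, the terms $\|Qp\|_A^2$ add up to $\langle f,D_P^{-1}f\rangle\le1/\kappa$. The term for $\Pi$ vanishes, because $f_Y=0$. Hence $\|\bar x^{(k)}-p\|_A^2\le k/\kappa$, and
$$\|\bar x^{(k)}\|_A^2\ge(1-12^{-1/2})^2>\tfrac12\qquad(k\le k_0). \tag{3.6}$$

We now make Algorithm 2.1 follow the model by prescribing derivatives at the iterates, a device familiar from slow examples for Newton's method [6]. Fix $\eta>0$ and start from $\beta_j(t)=\eta t$ for $j\in Z$. The sequences of partitions in $\mathcal P$ and step lengths in $\mathcal T$, accepted or not, form a finite tree of depth $k_0$. The iterates along a branch depend on $\beta$ only through its values and derivatives at the sweep points of that branch.

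Process the tree level by level. For each sweep point $y$ of the current level and each $j\in Z$, modify $\beta_j$ near $y_j$ so that $\beta_j(y_j)$ is unchanged and $\beta_j'(y_j)=1/\eta$. If this argument of $\beta_j$ has been treated before, do nothing. The modification redistributes the positive derivative on the two sides of $y_j$, so $\beta_j$ stays smooth with $\beta_j'>0$. Choose the neighborhoods so small that they avoid all other arguments met so far and that $|\beta_j(t)-\eta t|\le\eta$ holds at the end. No sweep point already computed is changed.

Let $\eta\to0$ and argue by induction on the level. The sweeps converge to those for $\beta=0$, so $F(y)$ stays bounded. The Newton direction satisfies
$$\|d\|_A^2+\eta^{-1}\|d_Z\|^2=\langle F(y),d\rangle,$$
so $d_Z\to0$. Since $\Pi x$ depends only on $x_Z$, the iterates on every branch converge to those of the model. Moreover, $\mathcal E\to\frac12\|\cdot\|_A^2$ locally uniformly. The tree is finite and (3.6) is strict, so (ii) holds for small $\eta$.

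Finally, (3.4) follows from (i), (ii), and $4\log2<3$. $\square$

The proof of (i) uses nothing about $d^{(k)}$. It therefore also covers approximate Jacobians and arbitrary forcing terms. The sign condition on $A$ can be relaxed as well.

**THEOREM 3.4.** *In Assumption 2.1, let $A$ be any symmetric positive definite matrix. Let $\omega\ge1$ satisfy $\|M_Ps\|_{D_P^{-1}}\le\omega\|s\|_{D_P}$ for all $s$ and all $P\in\mathcal P$. Then $k(\mathcal P)>\kappa/12$, and the following hold.*

(i) *If $\mathcal P$ consists of one partition, then $k(\mathcal P)\le\lceil\omega^2\kappa\rceil$.*

(ii) *If $A_0\preceq A\preceq\gamma A_0$ for a Stieltjes matrix $A_0$, then $k(\mathcal P)\le\lceil\gamma^2\omega^2\kappa\rceil$.*

*Proof.* The proof of Theorem 3.3(ii) did not use the signs of the entries of $A$. The proof of Theorem 3.3(i) gives the factor $1-\lambda/\omega^2$ whenever (3.2) holds for some $\lambda$ and some $\chi_P\in[0,1]^Z$.

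For (i), take $\lambda=1/\kappa$ and $\chi_P=\lambda\mathbf 1$. Here $\kappa\ge1$, because $(D_P^{-1})_{jj}\le(A^{-1})_{jj}$.

For (ii), the spectral equivalence passes to block diagonal parts and to Schur complements. In particular, the number $\kappa_0$ belonging to $A_0$ is at most $\gamma\kappa$. Take the optimal $\pi$ and the vectors of Lemma 3.2 for $A_0$, and divide those vectors by $\gamma$. They satisfy (3.2) for $A$ with $\lambda=1/(\gamma\kappa_0)$. $\square$

If $A$ is a sum of semidefinite element matrices, each involving at most $r$ unknowns, then the Cauchy–Schwarz inequality on each element allows $\omega=r$.

## 4. Convergence rate for convex nonlinearities

The example in Theorem 3.3(ii) has a rapidly oscillating derivative. In this section every $\beta_j$ is convex, as for exponential reactions and one-sided penalties. We show that $\kappa$ still decides robustness, although the Newton step now gives an acceleration. Concave nonlinearities are covered by a change of sign.

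Call $x$ a *supersolution* if $F(x)\ge0$. By convexity, one undamped Newton step from any point produces a consistent supersolution. Let $v=J_P(x)$ denote the block Jacobi update, defined by
$$D(x-v)=Ax+\beta(v). \tag{4.1}$$
The following lemma is a form of the monotone Newton theorem; compare [3, 18].

**LEMMA 4.1.** *Let each $\beta_j$ be convex, and let $x^{(0)}$ be a consistent supersolution. Then Algorithm 2.1 always takes $t=1$, all $x^{(k)}$ and $y^{(k)}$ are supersolutions, and*
$$x^*\le x^{(k+1)}\le y^{(k)}\le J_{P_k}(x^{(k)})\le x^{(k)}.$$
*Moreover, every $J_P$ preserves order, and $J_P(x)\le x$ for every supersolution $x$.*

*Proof.* For $X\in\{A,M,D\}$, the inequality $Xu+\beta(u)\le Xv+\beta(v)$ implies $u\le v$, because $X$ plus a nonnegative diagonal matrix has a nonnegative inverse. In particular, supersolutions lie above $x^*$.

Write (2.1) and (4.1) as $My+\beta(y)=(M-A)x$ and $Dv+\beta(v)=(D-A)x$. Comparison shows that $J_P$ preserves order, and that $y\le x$ and $v\le x$ when $F(x)\ge0$. In that case
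$$Dy+\beta(y)=(M-A)x+(D-M)y\le(D-A)x,$$
so $y\le v$. Also $F(y)=(M-A)(x-y)\ge0$, so $d\ge0$.

Convexity of the $\beta_j$ gives $F(y-d)\ge0$. Hence $E(y)-E(y-d)\ge\langle F(y-d),d\rangle\ge0$, and $t=1$ is accepted. $\square$

**THEOREM 4.2.** *Let $A$ be a Stieltjes matrix, and let $\kappa>1$. There are convex $\beta_j$ satisfying Assumption 2.1 and a consistent supersolution $x^{(0)}$ for which every sequence of partitions from $\mathcal P$ needs at least $(\log\kappa-2)/7$ iterations to halve the energy error.*

*Proof.* We use a weighted logarithmic barrier. Take $f\ge0$ from Lemma 3.1 and $p=A^{-1}f\ge0$, scaled so that the weights $c_j=f_jp_j$ sum to one. Put $\varepsilon=\kappa^{-1/2}$ and $x^{(0)}=(1-\varepsilon)p$. If $f_j>0$, define
$$\beta_j(t)=\frac{c_j}{p_j-t}-f_j\qquad\text{for }t\le x_j^{(0)},$$
and continue it by its tangent. Otherwise put $\beta_j=0$. Below, terms with $c_j=0$ are read as zero.

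The root is $x^*=0$. For $x\le x^{(0)}$ and $r=p-x$,
$$F(x)=\frac cr-Ar,\qquad\mathcal E(x)=\Phi(x)+\tfrac12\|r\|_A^2-\tfrac12,\qquad\Phi(x)=\sum_jc_j\log\frac{p_j}{r_j}.$$
Since $F(x^{(0)})=(\varepsilon^{-1}-\varepsilon)f$, Lemma 4.1 applies. Every iterate has $r\ge\varepsilon p$, and $\langle F(x),r\rangle\ge0$ gives $\|r\|_A\le1$.

Consider a sweep, and let $s=x-y\ge0$. By (2.1), $Ms=c/(r+s)-Ar$. Hence
$$\tfrac12\|s\|_D^2+\tfrac12\|s\|_A^2=\langle Ms,s\rangle\le1+\|s\|_A,$$
so $\|s\|_D^2\le3$. It follows that $\langle f,s\rangle\le\|f\|_{D^{-1}}\|s\|_D\le\sqrt3\,\varepsilon$, whichever partition is used. By Jensen's inequality,
$$\Phi(x)-\Phi(y)\le\log\Big(1+\sum_jc_j\frac{s_j}{r_j}\Big)\le\log\Big(1+\frac{\langle f,s\rangle}{\varepsilon}\Big)\le\log(1+\sqrt3).$$

For the Newton step, write $r=p-y$ and $r^+=r+d$. The Newton equation becomes $Ar^++cr^+/r^2=2c/r$. Multiplying by $r^+$ gives
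$$\sum_jc_j(r_j^+/r_j)^2\le2\sum_jc_jr_j^+/r_j.$$
By the Cauchy–Schwarz inequality, $\sum_jc_jr_j^+/r_j\le2$. By Jensen's inequality again, this step lowers $\Phi$ by at most $\log2$.

Since $\log(2+2\sqrt3)<1.7$, we obtain $\mathcal E(x^{(k)})\ge\frac12\log\kappa-\frac12-1.7k$. On the other hand, $\mathcal E(x^{(0)})\le\frac12\log\kappa$. The claim follows. $\square$

The upper bound rests on two orthogonality relations modeled on those of the conjugate gradient method. Conjugacy along growing active sets of Stieltjes problems was used in [15]; see also [22] for accelerated algorithms in that setting.

**THEOREM 4.3.** *Let Assumption 2.1 hold with convex $\beta_j$, and let $x^{(0)}$ be a consistent supersolution. If Algorithm 2.1 cycles through the $q$ partitions of $\mathcal P$, then*
$$\mathcal E(x^{(\ell q)})\le\frac{\kappa}{\kappa+\ell^2}\,\mathcal E(x^{(0)}),\qquad\ell=1,2,\dots. \tag{4.2}$$
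*Consequently, the energy error is at least halved every $q\lceil\sqrt\kappa\,\rceil$ iterations.*

*Proof.* Translate so that $x^*=0$ and $\beta(0)=0$. Let $\xi_k$, $\zeta_k$, and $v_{k,P}$ be the restrictions to $Z$ of $x^{(kq)}$, $y^{(kq+q-1)}$, and $J_P(x^{(kq)})$. Put $\zeta_{-1}=\xi_0$. Each partition is used in each cycle, so Lemma 4.1 gives
$$0\le\xi_{k+1}\le\zeta_k\le v_{k,P}\le\xi_k\qquad\text{for all }P\in\mathcal P. \tag{4.3}$$
Eliminating the unknowns in $Y$ from the Newton equation and from (4.1) gives
$$\tilde A\xi_{k+1}+\beta(\zeta_k)+\beta'(\zeta_k)(\xi_{k+1}-\zeta_k)=0, \tag{4.4}$$
$$\tilde D_P(\xi_k-v_{k,P})=\tilde A\xi_k+\beta(v_{k,P}). \tag{4.5}$$

*A space in which the energy is a squared norm.* Since $\beta_j'$ is nonnegative and nondecreasing, there is a measure $\mu_j$ on $[0,\xi_{0,j}]$ with $\mu_j([0,t])=\beta_j'(t)$. For $0\le y\le\xi_{0,j}$,
$$\int_{[0,y]}(x-t)\,d\mu_j=\beta_j(y)+\beta_j'(y)(x-y),\qquad\int_{[0,y]}(y-t)^2\,d\mu_j=2h_j(y). \tag{4.6}$$

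Consider pairs $z=(u,\varphi)$ with $u\in\mathbb R^Z$ and $\varphi_j\in L^2(\mu_j)$. Define the inner product
$$[z,z']=\langle\tilde Au,u'\rangle+\sum_j\int\varphi_j\varphi_j'\,d\mu_j,$$
and define $[\cdot,\cdot]_P$ in the same way with $\tilde D_P$ in place of $\tilde A$. Denote the norms by $|\cdot|$ and $|\cdot|_P$.

Let $S(y)$ be the subspace on which $\varphi_j=u_j$ on $[0,y_j]$ for all $j$. By (4.3),
$$S(\zeta_{k-1})\subset S(v_{k,P})\subset S(\zeta_k).$$
Let $\Lambda(x,y)$ be the pair with $u=x$ and $\varphi_j(t)=(x_j-t)1_{[0,y_j]}(t)$. Set
$$e_k=\Lambda(\xi_k,\zeta_{k-1}),\qquad w_{k,P}=e_k-\Lambda(v_{k,P},v_{k,P}).$$
Then $e_k-e_{k+1}\in S(\zeta_k)$ and $w_{k,P}\in S(v_{k,P})$. By (4.3) and (4.6),
$$|e_0|^2=2\mathcal E(x^{(0)}),\qquad|e_\ell|^2\ge2\mathcal E(x^{(\ell q)}). \tag{4.7}$$

*Orthogonality.* By (4.4) and (4.6), $[e_{k+1},z]=0$ for $z\in S(\zeta_k)$. Therefore
$$[e_k,e_\ell]=|e_\ell|^2\quad(k\le\ell),\qquad|e_k-e_{k+1}|^2=|e_k|^2-|e_{k+1}|^2. \tag{4.8}$$
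By (4.5) and (4.6), with $v=v_{k,P}$, every $z=(u,\varphi)$ satisfies
$$[w_{k,P},z]_P-[e_k,z]=\sum_j\int_{[0,v_j]}(v_j-t)\big(u_j-\varphi_j(t)\big)\,d\mu_j. \tag{4.9}$$
The right side vanishes on $S(v_{k,P})$. For $i<k$ we have $w_{i,P}\in S(\zeta_{k-1})$, so $[w_{k,P},w_{i,P}]_P=[e_k,w_{i,P}]=0$. Similarly,
$$|w_{k,P}|_P^2=[e_k,w_{k,P}]=[e_k-e_{k+1},w_{k,P}]\le|e_k-e_{k+1}|\,|w_{k,P}|_P.$$
The last step uses $|w_{k,P}|\le|w_{k,P}|_P$, which holds because $\xi_k-v_{k,P}\ge0$ and $\tilde A\le\tilde D_P$. Together with (4.8), these relations give
$$\Big|\sum_{k<\ell}w_{k,P}\Big|_P^2\le|e_0|^2-|e_\ell|^2. \tag{4.10}$$

*The rate.* Take the optimal $\pi$, $\lambda=1/\kappa$, and $\chi_P$ from Lemma 3.2. Let $z_P$ be obtained from $e_\ell$ by multiplying both $u_j$ and $\varphi_j$ by $\chi_{P,j}$. By (3.2) and $\chi_P^2\le\chi_P$,
$$\sum_P\pi_Pz_P=\lambda e_\ell,\qquad\sum_P\pi_P|z_P|_P^2\le\lambda|e_\ell|^2.$$
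The pair $z_P$ has $\varphi_j\le u_j$, so (4.9) is nonnegative at $z=z_P$. Using (4.8) and (4.10), we find
$$\lambda\ell|e_\ell|^2=\sum_P\pi_P\sum_{k<\ell}[e_k,z_P]\le\sum_P\pi_P\Big[\sum_{k<\ell}w_{k,P},z_P\Big]_P\le\big(|e_0|^2-|e_\ell|^2\big)^{1/2}\lambda^{1/2}|e_\ell|.$$
Thus $(1+\lambda\ell^2)|e_\ell|^2\le|e_0|^2$, and (4.7) gives (4.2). The last assertion follows by applying (4.2) from any later iterate. $\square$

For a sequence of Stieltjes problems, such as a sequence of meshes, Theorems 3.3 and 4.2 give one criterion for both classes of nonlinearities. Some partition rule has a uniformly bounded halving count if and only if $\kappa$ stays bounded.

## 5. Size of the subsystems

When $A$ is diagonally dominant, a good fixed partition can be found with one linear solve.

**LEMMA 5.1.** *Suppose that $A\mathbf 1\ge0$. Let $p=1$ on $Z$ and $(Ap)_Y=0$, and let $0<\theta<1$. If $S=\{j:p_j>\theta\}$ is a block of $P$, then $\kappa(\{P\})\le1/(1-\theta)$.*

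*Proof.* Let $w=D^{-1}Ap$, and let $R$ be the complement of $S$. Then
$$A_{SS}(w-p+\theta\mathbf 1)_S=\theta(A\mathbf 1)_S+A_{SR}(p-\theta\mathbf 1)_R\ge0.$$
Hence $\tilde D^{-1}\tilde A\mathbf 1=w_Z\ge(1-\theta)\mathbf 1$. The nonnegative matrix $I-\tilde D^{-1}\tilde A$ therefore has row sums at most $\theta$, and so its spectral radius is at most $\theta$. $\square$

This block can be large, and we now determine when large blocks are unavoidable. Let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,\nu-1\}^d$, with diagonal entries $2d$, so that $n=(\nu-1)^d$. For $2^d\le m\le n$, let $\mathcal P_m$ consist of all partitions in which every block that meets $Z$ has at most $m$ nodes. The blocks may have any shape and order.

Put $a=\lfloor m^{1/d}/2\rfloor$. For $s\in\{0,1\}^d$, partition the grid by the cubes $as+2aj+\{0,\dots,2a-1\}^d$, $j\in\mathbb Z^d$, taken in any fixed order. These $2^d$ partitions form a family $\mathcal C_m\subset\mathcal P_m$. Finally, define
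$$A_m=A+m^{-2/d}I,\qquad K(m)=\max_{f\ne0,\ \operatorname{supp}f\subset Z}\frac{\langle f,A^{-1}f\rangle}{\langle f,A_m^{-1}f\rangle}.$$

**THEOREM 5.2.** *For this matrix $A$ and every nonempty $Z$,*
$$K(m)/4\le\kappa(\mathcal P_m)\le\kappa(\mathcal C_m)\le2^{d+6}d\,K(m).$$

*Proof.* Extend grid functions by zero to $\mathbb Z^d$. We first recall Nash's Fourier argument for the Faber–Krahn inequality. If $u$ has at most $m$ nonzero entries, then $|\hat u|^2\le m\|u\|^2$. At least half of the Fourier mass therefore lies in the region $|\vartheta|_\infty\ge\pi(2m)^{-1/d}$. There the symbol $\sum_i4\sin^2(\vartheta_i/2)$ is at least $m^{-2/d}$. Hence $m^{-2/d}\|u\|^2\le2\|u\|_A^2$.

Let $P\in\mathcal P_m$, and let $f$ be supported in $Z$. Then $z=D_P^{-1}f$ is supported in blocks that meet $Z$. Applying the last inequality on each block, together with $A\preceq2D_P$, gives $\|z\|_{A_m}\le2\|z\|_{D_P}$. Thus
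$$\|z\|_{D_P}^2=\langle f,z\rangle\le2\|f\|_{A_m^{-1}}\|z\|_{D_P},$$
that is, $\langle f,D_P^{-1}f\rangle\le4\langle f,A_m^{-1}f\rangle$. This proves the first inequality. The second follows from $\mathcal C_m\subset\mathcal P_m$.

For the third, we use the usual partition of unity argument of Schwarz theory [20]. Let $\tau(i)=\operatorname{dist}(i,2a\mathbb Z)/a$ and $\psi_s(i)=\prod_r\tau(i_r-as_r)$. Then $\sum_s\psi_s=1$ and $\sum_s\psi_s^2\le1$. For neighbors $i,i'$, we have $\sum_s(\psi_s(i)-\psi_s(i'))^2\le2/a^2$.

The function $\psi_s$ vanishes at an endpoint of every edge cut by partition $s$, so $\|\psi_su\|_{D_s}=\|\psi_su\|_A$. Summing over edges and using $a\ge m^{1/d}/4$ gives
$$\sum_s\|\psi_su\|_{D_s}^2\le2\|u\|_A^2+4da^{-2}\|u\|^2\le64d\,\|u\|_{A_m}^2.$$
Take $u=A_m^{-1}f$ and apply the Cauchy–Schwarz inequality to $\langle f,u\rangle=\sum_s\langle f,\psi_su\rangle$. This yields
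$$\langle f,A_m^{-1}f\rangle\le64d\sum_s\langle f,D_s^{-1}f\rangle\le2^{d+6}d\max_s\langle f,D_s^{-1}f\rangle.\qquad\square$$

Below, $\asymp$ means equality up to factors that depend only on $d$.

**COROLLARY 5.3.** *For the Laplacian above, $k(\mathcal P_m)\asymp k(\mathcal C_m)\asymp K(m)$. If $\nu$ is even, this quantity has the following order.*

| Nonlinear unknowns $Z$ | Halving count |
|---|---|
| all nodes | $(n/m)^{2/d}$ |
| the layer $i_d=\nu/2$ | $(n/m)^{1/d}$ |
| the central node, $d=2$ | $\log n/\log m$ |
| the central node, $d\ge3$ | $1$ |

*Proof.* The first assertion combines Theorems 3.3 and 5.2. If $Z$ contains all nodes, then $K(m)=1+m^{-2/d}/\lambda_{\min}(A)$, and $\lambda_{\min}(A)\asymp\nu^{-2}$.

For the layer, separate variables. On a tangential mode with eigenvalue $\alpha$, the Schur complement $\tilde A$ acts by the factor
$$\sigma(\alpha)=2\sinh\vartheta\,\coth(\vartheta\nu/2)\asymp\sqrt\alpha+\nu^{-1},\qquad2\cosh\vartheta=2+\alpha,$$
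with the limiting value at $\alpha=0$ when $d=1$. Now $K(m)=\max_\alpha\sigma(\alpha+m^{-2/d})/\sigma(\alpha)$, and the least $\alpha$ is $O(\nu^{-2})$. Hence $K(m)\asymp\nu m^{-1/d}$.

For the central node, the sine expansion shows that the corresponding diagonal entry of $(A+tI)^{-1}$ is of order
$$\nu^{2-d}\sum_j\big(|j|^2+\nu^2t\big)^{-1},$$
where $j$ runs over the grid points with odd coordinates. For $d=2$, this is of order $\log n$ at $t=0$ and of order $\log m$ at $t=1/m$. For $d\ge3$, it is of order one for $0\le t\le1$. $\square$

Thus a nonlinear layer only one node thick already requires subsystems containing a fixed fraction of all unknowns, if the worst-case count is to stay bounded. By Theorem 4.2, this remains true for convex nonlinearities. No selection rule, whether based on residuals or on anything else, avoids it.

The last result shows that changing the partition can nevertheless be essential.

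**THEOREM 5.4.** *For the Laplacian above, let $Z$ contain all nodes, let $m=\lfloor n/2\rfloor$, and let $n$ be large. Then $k(\mathcal C_m)\le C_d$, whereas $k(\{P\})\ge c_dn^{1/d}$ for every $P\in\mathcal P_m$. The positive constants depend only on $d$.*

*Proof.* The first bound is contained in Corollary 5.3.

For the second, choose a cube $Q$ of $b^d\ge3n/4$ nodes whose distance from the boundary is of order $\nu$. Each block of $P$ contains at most two thirds of $Q$. Hence at least $b^{2d}/3$ ordered pairs of nodes of $Q$ lie in different blocks.

Join each pair by the canonical path that adjusts the coordinates in order. An edge lies on at most $b^{d+1}$ such paths, so $P$ cuts at least $b^{d-1}/3$ edges of $Q$.

Let $u$ equal one on $Q$ and decrease linearly to zero toward the boundary. Then $\|u\|_A^2=O(\nu^{d-2})$, while
$$\|u\|_{D_P}^2\ge\langle(D_P-A)u,u\rangle\ge2b^{d-1}/3.$$
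Thus $\kappa(\{P\})=\lambda_{\max}(A^{-1}D_P)$ is at least of order $\nu$, and (3.4) applies. $\square$

## 6. Conclusion

For Stieltjes matrices with monotone componentwise nonlinearities, the number (1.2) determines the optimal worst-case halving count of Algorithm 2.1 up to an absolute constant. Letting the partition evolve can improve this count by an unbounded factor. Letting it depend on the iterates gains at most a constant factor over random sampling. For convex nonlinearities, the same number decides whether the count is bounded, and the Newton step gives a square-root bound for cyclic schedules.

These are worst-case statements about outer iterations. They do not include the cost of the subproblems, and an adaptive rule may do much better on an individual problem. The exact order of the count for convex nonlinearities is not determined here, and nonsymmetric or nonlinear coupling between unknowns is not treated.

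## Appendix A. An example

Consider $N$ fields that diffuse, react, and exchange mass:
$$Bu_i+\sum_l\sigma_{il}(u_i-u_l)+\beta_i(u_i)=0,\qquad i=1,\dots,N.$$
Here $B$ is an irreducible Stieltjes discretization of $-\Delta$, with least eigenvalue $\alpha$ and positive eigenvector $\phi$. The rates $\sigma_{il}=\sigma_{li}\ge0$ define a connected graph with Laplacian $L$, so $A=I\otimes B+L\otimes I$. Let $Z$ be a union of fields, and let $\mathcal P$ consist of groupings of fields.

Then $\kappa$ equals the corresponding number for the $N\times N$ matrix $\alpha I+L$. To see this, fix $\pi$, and let $p>0$ be the vector in the proof of Lemma 3.2 for the small matrix. The vector $p\otimes\phi$ is a positive eigenvector of the nonnegative matrix $I-H_\pi\tilde A$ of the large problem. Its eigenvalue is therefore the Perron root, so the two values of $\lambda(\pi)$ agree. Lemma 3.1 gives the claim.

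The optimal sampling distribution is thus found from a semidefinite program with matrices of order at most $N$, which depends on the mesh only through $\alpha$. For two fields that are solved separately and have exchange rate $\sigma$,
$$\kappa=1+\frac\sigma\alpha\quad\text{if both are nonlinear},\qquad\kappa=\frac{(\alpha+\sigma)^2}{\alpha(\alpha+2\sigma)}\quad\text{if only one is}.$$
Both values are of order $1+\sigma/\alpha$. For a worst-case count that is uniform in $\sigma$, even a linear field must share a subsystem with the nonlinear field to which it is strongly coupled.
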